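# MEMORY VERSUS DENSITY EVALUATIONS: NEARLY OPTIMAL REJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Key Words: Random variate generation, rejection method, transformed density rejection, table size, lower bounds

## ABSTRACT

Automatic rejection algorithms store a table in order to avoid evaluations of the density. Transformed density rejection with $N$ optimally placed design points needs of the order of $N^{-2}$ evaluations per variate. We lower this to $O(N^{-4})$, with $O(N)$ stored numbers, by letting the algorithm update some counters between calls. The variates remain exact and independent. We also determine, up to logarithmic factors, what any exact algorithm can achieve. Consider standardized univariate $T_c$-concave densities, $-1<c\le1$, a set-up that is not charged, a read-only table of $S$ bits, and $W$ writable bits. The smallest possible worst-case number of evaluations per variate, in the long run, is of order $S^{-2}$ for $W\le\log_2S$. For $C\log^2S\le W\le S$ it is $1/(S^3W)$ up to logarithmic factors. An analogous law holds for densities on the $d$-dimensional cube that are bounded away from zero and have $k>d/2$ bounded derivatives.

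## 1. INTRODUCTION

An automatic generator receives the density $f$ as a subroutine. Its set-up builds a table, and its sampling part uses the table to decide most acceptance tests without calling $f$. The methods of Gilks and Wild (10), Hörmann (12) and Ahrens (2) are of this type, and many others are described in (13). When $f$ is expensive, the important quantity is the expected number $N_f$ of evaluations per variate.

Derflinger and Hörmann (6) asked how small $N_f$ can be made for a table of given size when the cost of the set-up does not matter. For transformed density rejection (TDR) and sufficiently regular densities they found the asymptotically best location of $N$ design points. They showed that it gives $N_f\sim\mathrm{const}\cdot N^{-2}$. This settles the question for one family of algorithms. It leaves open whether a different algorithm could make much better use of the same memory.

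Other work on the number of evaluations does not bound the memory. Devroye (7) obtains a sublinear total cost for many variates with tables that grow with their number, and the table of adaptive rejection sampling (10) grows as well. The lower bound of Chewi et al. (4) concerns a single variate without a precomputed table. That of Achddou et al. (1) concerns rejection methods which evaluate $f$ at every proposal. Draper and Saad (9) study generators that keep a state between calls, but the resource saved there is random bits.

We answer the question for all exact generators, up to logarithmic factors. For $T_c$-concave densities the order $N^{-2}$ cannot be improved as long as the memory is only read, its size being counted in bits. With a register of $O(\log^2N)$ writable bits the exponent becomes 3. When a fixed fraction of the memory is writable it becomes 4, and 4 cannot be exceeded. The main tool is a procedure that produces exactly independent tosses of an almost fair coin, although it seldom looks at the bias and usually remembers nothing.

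Section 2 describes the model. Section 3 treats a single coin, and Section 4 builds a rejection algorithm from many coins. Section 5 constructs its table. Section 6 proves the lower bounds and the main theorem. Section 7 covers smooth multivariate densities and piecewise constant hats, and Section 8 discusses the computing time.

## 2. GENERATORS WITH TABLE AND REGISTER

Put $T_0(x)=\log x$ and $T_c(x)=\operatorname{sign}(c)x^c$ for $c\ne0$. A function $f\ge0$ is *$T_c$-concave* if $\{f>0\}$ is an interval on which $T_c(f)$ is concave. It is then $T_{c'}$-concave for all $c'\le c$, see (13). TDR obtains a hat from tangents of $T_c(f)$ and a squeeze from secants, and evaluates $f$ when a trial point falls between them.

For $-1<c\le1$ let $\mathcal F_c$ be the class of $T_c$-concave functions on $\mathbf R$ with

$$f(0)=\max f=1,\qquad 1\le\int f\le2 .$$

Every $T_c$-concave density takes this form after a change of location and scale and multiplication by a constant. Some standardization is needed, since finitely many bits cannot describe an arbitrary location. No smoothness is assumed, and the domain may be unbounded.

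An *$(S,W)$-generator* for a class $\mathcal F$ has two parts.

- The *set-up* assigns to every $f\in\mathcal F$ a *table* $t(f)\in\{0,1\}^S$ and an initial, possibly random, content of a *register* of $W$ bits. The set-up is unrestricted and is not charged.
- The *sampling routine* is the same for all $f\in\mathcal F$. It reads table and register, uses fresh uniform random numbers and exact real arithmetic, and may evaluate $f$ at points of its choice. It then rewrites the register and returns a variate. Only table and register survive from one call to the next.

We require that for every $f\in\mathcal F$ the returned variates are *independent* and have *exactly* the density $f/\int f$. We define

$$N_f=\limsup_{n\to\infty}\frac1n\,\mathrm E(\text{number of evaluations in the first $n$ calls}),$$

$$N^*(S,W)=\inf_{(S,W)\text{-generators}}\ \sup_{f\in\mathcal F}N_f .$$

The usual table methods have $W=0$. The letter $C$ and the constants in $O(\cdot)$ depend only on the class, and $C$ may change from line to line.

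## 3. A SINGLE COIN

We want independent tosses of a coin with head probability $p$. We know that $|p-\frac12|\le\varepsilon/4$, where $0<\varepsilon\le1$. We may *consult* the exact value of $p$, but we cannot keep it. A *direct toss* compares a uniform random number first with the known bounds, and so consults $p$ with probability at most $\varepsilon$. This is the squeeze principle.

To do better, choose $s$ with $2\varepsilon\le s\le1/3$. Put $\vartheta=\operatorname{artanh}(2p-1)$, so that $|\vartheta|\le\varepsilon$, and

$$\rho=e^{-s},\qquad b=e^{-s-\varepsilon},\qquad x=e^{-s+\vartheta},\qquad y=e^{-s-\vartheta}.$$

Then $b\le x,y<1$, $xy=\rho^2$ and $x/(x+y)=p$. Only $x$ and $y$ depend on $p$.

We write sequences of tosses as words in the letters $\mathsf u$ (head) and $\mathsf d$ (tail). Let $\mathcal D$ be the random word defined by the rule

$$\mathcal D\to\text{empty word with probability }\frac1{1+\rho^2},\qquad \mathcal D\to\mathsf u\mathcal D\mathsf d\mathcal D\ \text{ otherwise}. \tag{3.1}$$

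Here and below, every occurrence of $\mathcal D$ is an independent copy, also within powers. The branching in (3.1) is subcritical. Hence $\mathcal D$ is finite, and $\mathsf u\mathcal D$ and $\mathcal D\mathsf d$ have mean length $(1+\rho^2)/(1-\rho^2)=O(1/s)$.

Let $G_\xi$ be geometric, $\mathrm P(G_\xi=k)=(1-\xi)\xi^k$ for $k\ge0$. For $\xi\in\{x,y\}$ let $Z_\xi$ equal $1+G_\xi$ with probability $(\xi-b)/(1-b)$, and $0$ otherwise. By convexity of the exponential function,

$$\mathrm P(Z_\xi\ne0)\le\frac{e^{2\varepsilon}-1}{e^{s+\varepsilon}-1}\le\frac{2\varepsilon}s . \tag{3.2}$$

So $Z_\xi$ can be generated in such a way that $p$ is consulted with probability at most $2\varepsilon/s$.

**The procedure.** To *start* the coin, draw the word $(\mathcal D\mathsf d)^{Z_y}$. A toss returns the next letter of the current word. When a letter is requested and the word is used up, draw a new one independently from the following list.

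| Type | Word | Probability times $1+\rho^2$ |
|---|---|---|
| 1 | $\mathsf u$ | $b$ |
| 2 | $\mathsf d$ | $b$ |
| 3 | $\mathsf u\mathcal D\mathsf d$ | $\rho^2-b^2$ |
| 4 | $(\mathsf u\mathcal D)^{Z_x}(\mathcal D\mathsf d)^{Z_y}$ | $(1-b)^2$ |

The words are not stored. A symbol $\mathcal D$ is expanded by (3.1) only when it stands at the front and a letter is requested. Between tosses the unused part of the word then always has the form

$$(\mathcal D\mathsf d)^i\,\mathcal D^e\,(\mathsf u\mathcal D)^j\,(\mathcal D\mathsf d)^k,\qquad e\in\{0,1\}. \tag{3.3}$$

Indeed, a leading $\mathcal D\mathsf d$ either yields $\mathsf d$ and disappears, or yields $\mathsf u$ and becomes $(\mathcal D\mathsf d)^2$. A leading single $\mathcal D$ either disappears, or yields $\mathsf u$ and becomes $(\mathcal D\mathsf d)\mathcal D$. A leading $\mathsf u\mathcal D$ yields $\mathsf u$ and becomes $\mathcal D$. The state thus consists of three counters and one bit. We call the coin *busy* if $(i,e,j,k)\neq0$.

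LEMMA 1: The procedure returns independent tosses with head probability $p$. For every $n\ge0$:

(i) The expected number of consultations during the start and the first $n$ tosses is at most $1+12n\varepsilon s$.

(ii) After $n$ tosses the coin is busy with probability $O(\varepsilon/s)$.

If at most $n_0\ge2$ tosses are requested, $O(\log n_0)$ bits always suffice for the state.

Proof: Identify the law of a random word with the formal power series $\sum_w\mathrm P(w)\,w$ in the non-commuting variables $\mathsf u,\mathsf d$. Concatenation of independent words corresponds to multiplication, and a series with non-zero constant term is invertible. By (3.1) the law $D$ of $\mathcal D$ satisfies $(1+\rho^2)D=1+\rho^2\mathsf uD\mathsf dD$, that is, $D^{-1}=1+\rho^2-\rho^2\mathsf uD\mathsf d$. Multiplying out gives, for real $\xi,\eta$,

$$(1-\xi\,\mathsf uD)\,D^{-1}(1-\eta\,D\mathsf d)=1+\rho^2-\xi\,\mathsf u-\eta\,\mathsf d-(\rho^2-\xi\eta)\,\mathsf uD\mathsf d . \tag{3.4}$$

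For $0<\xi,\eta<1$ with $\xi\eta\le\rho^2$ consider the random word

$$\mathcal B(\xi,\eta)=(\mathcal D\mathsf d)^{G_\eta}\,\mathcal D\,(\mathsf u\mathcal D)^{G_\xi}.$$

Its law is $(1-\xi)(1-\eta)$ times the inverse of the left side of (3.4). Expand the inverse of the right side as a geometric series. This shows that $\mathcal B(\xi,\eta)$ can also be generated by independent steps which append $\mathsf u$, append $\mathsf d$, append $\mathsf u\mathcal D\mathsf d$, or stop, with the respective probabilities

$$\frac{\xi}{1+\rho^2},\qquad\frac{\eta}{1+\rho^2},\qquad\frac{\rho^2-\xi\eta}{1+\rho^2},\qquad\frac{(1-\xi)(1-\eta)}{1+\rho^2}. \tag{3.5}$$

For $(\xi,\eta)=(x,y)$ the third probability vanishes. So $\mathcal B(x,y)$ consists of a geometric number of independent $p$-tosses, and a concatenation of independent copies of it is an infinite sequence of independent $p$-tosses.

The generating function of $Z_\xi$ is $\frac{1-\xi}{1-\xi z}\cdot\frac{1-bz}{1-b}$. Hence $G_\xi$ is distributed as the independent sum $G_b+Z_\xi$, and $\mathcal B(x,y)$ is distributed as

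$$(\mathcal D\mathsf d)^{Z_y}\ \mathcal B(b,b)\ (\mathsf u\mathcal D)^{Z_x}.$$

Concatenate independent copies of this word, and generate each $\mathcal B(b,b)$ by (3.5). Every stop is followed by the last factor of one copy and the first factor of the next, which together form a word of type 4. This is our procedure, so its output has the stated law.

Type 4 has probability at most $(s+\varepsilon)^2\le9s^2/4\le1/4$, and the other types are never empty. So $n$ non-empty words take at most $4n/3$ draws on average. By (3.2) a draw consults $p$ with probability at most $(9s^2/4)(4\varepsilon/s)=9\varepsilon s$. Wald's identity gives (i).

The coin is busy after $n$ tosses only if the starting word is non-empty or the $n$-th letter belongs to a word of type 3 or 4. The first event has probability at most $2\varepsilon/s$. For the second, sum over the position at which the word begins. At most one non-empty word begins at each position, so the probability is at most $\frac43\mathrm E(\text{length of a drawn word};\ \text{type 3 or 4})$. Type 3 has probability at most $\varepsilon$ and mean length $O(1/s)$. Type 4 has probability $O(s^2)$ and mean length $O(\varepsilon/s^3)$, because $\mathrm EZ_\xi\le(2\varepsilon/s)/(1-e^{-s/2})$. This proves (ii).

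Finally, every factor $\mathsf u\mathcal D$ or $\mathcal D\mathsf d$ yields at least one letter. Replacing each $Z_\xi$ by $\min(Z_\xi,n_0)$ therefore does not affect the first $n_0$ tosses. The counters then never exceed $2n_0$. ∎

For $\xi\eta=\rho^2$, Eqn. (3.4) is the classical Wiener–Hopf decomposition of a geometrically stopped random walk at its extremum, cf. Greenwood and Pitman (11). It confines the dependence on $p$ to two geometric variables. The case $\xi=\eta=b$ is what allows the coin to be without memory most of the time.

## 4. REJECTION WITH MANY COINS

Let $\mathcal F$ be a class of functions $f\ge0$ with $1\le\int f\le2$, and let $a>0$. We say that $\mathcal F$ has *decompositions of order $a$* if, for all large $N$, every $f\in\mathcal F$ has a table of $O(N)$ bits with the following properties.

- The table determines non-negative functions $h_0,h_1,\dots,h_M,h_*$, with positive integrals $w_0,w_1,\dots,w_M,w_*$, and numbers $\varepsilon_v\in(0,1]$. Here $M\le N^C$.
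- Almost everywhere,
$$f=h_0+\sum_{v=1}^Mp_vh_v+r,\qquad |p_v-\tfrac12|\le\varepsilon_v/4,\qquad0\le r\le h_* . \tag{4.1}$$
Each constant $p_v$ and each value $r(x)$ can be computed from the table and $O(1)$ evaluations of $f$.
- We have
$$\sum_{v=1}^M\sqrt{w_v}\,\varepsilon_v=O(N^{1/2-a}),\qquad w_*+\sum_{v=1}^Mw_v\varepsilon_v^2=O(N^{-2a}). \tag{4.2}$$

LEMMA 2: If $\mathcal F$ has decompositions of order $a$, there are generators for $\mathcal F$ with a table of $O(N)$ bits and

(i) no register, and $N_f=O(N^{-a})$;

(ii) a register of $O(L\log N)$ bits, and $N_f=O(N^{1-2a}/L)$, for any given $L$ with $\log N\le L\le N$.

Proof: A *trial* selects an index $v\in\{0,\dots,M,*\}$ with probability proportional to $w_v$ and generates $X$ with density $h_v/w_v$. For $v=0$ it accepts $X$. For $v=*$ it accepts with probability $r(X)/h_*(X)$. Otherwise it accepts if coin number $v$, which has head probability $p_v$, shows a head. A call repeats trials until one is accepted.

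Suppose that, given the selected indices, all tosses are independent and have the right probabilities. Then by (4.1) this is an ordinary rejection algorithm for $f$. The sum of all $w_v$ lies between $\int f$ and $4\int f+w_*$, so the rejection constant is bounded. The number of trials in $n$ calls therefore exceeds $Cn$ by $o(n)$ in expectation, and no trial needs more than $O(M)$ evaluations. So it suffices to bound the long-run cost per trial. The index $*$ contributes $O(w_*)$ to this cost.

For (i) use direct tosses. By the Cauchy–Schwarz inequality and (4.2), they cost $O(\sum w_v\varepsilon_v)=O(N^{-a})$.

For (ii) put

$$s_v=\max\Big(2\varepsilon_v,\ \frac{N^{1/2-a}}{L\sqrt{w_v}}\Big).$$

From (4.2) and $L\le N$ we get

$$\sum_v\frac{\varepsilon_v}{s_v}=O(L),\qquad\sum_vw_v\varepsilon_vs_v=O(N^{1-2a}/L). \tag{4.3}$$

Coins with $s_v>1/3$ are always tossed directly, at a cost $O(\varepsilon_v)=O(\varepsilon_vs_v)$ per toss, and are never busy. The others use Lemma 1 with parameters $\varepsilon_v,s_v$. By (4.3), $O(L)$ coins are then busy on average. The following rules turn this average into a sure bound.

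Fix $\kappa$ with $MN^{-\kappa}\le N^{-2a}$. Put $n_0=\lceil N^\kappa\rceil$ and $\bar L=\lceil C_1L\rceil$, with $C_1$ chosen below. Coin $v$ is *enabled* if fewer than $\bar L$ of the coins $1,\dots,v-1$ are busy. After every trial we update this status in the order $v=1,\dots,M$.

- A coin that ceases to be enabled has its state erased. While it is disabled it is not busy and is tossed directly.
- A coin that becomes enabled is started afresh.
- At the beginning, and after every $n_0$ trials, all states are erased and the coins are started afresh in order, as far as they are enabled.

At most $\bar L$ coins are busy after any update. The register holds their indices, their states, and the number of trials modulo $n_0$. This takes $O(L\log N)$ bits.

To prove exactness, give each coin its own source of random numbers. Condition on the whole sequence of selected indices and on the sources of the coins $1,\dots,v-1$. These determine the trials at which coin $v$ is started, tossed and erased, because no coin is influenced by a coin with a larger index. Under this conditioning, the tosses of coin $v$ consist of direct tosses and of initial segments, of fixed lengths at most $n_0$, of independent runs of the procedure of Lemma 1. So they are independent with head probability $p_v$. Induction on $v$ shows that all tosses are independent, given the selected indices.

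Under the same conditioning, coin $v$ is busy after a given trial with probability $O(\varepsilon_v/s_v)$. By (4.3) the number $B$ of busy coins satisfies $\mathrm E2^B\le\prod_v(1+C\varepsilon_v/s_v)\le e^{CL}$. Since $L\ge\log N$, we can choose $C_1$ so that

$$\mathrm P(B=\bar L)\le2^{-\bar L}e^{CL}\le N^{-\kappa}.$$

A trial can toss a disabled coin, or be followed by a start other than the periodic ones, only if $B=\bar L$ before it. Such tosses and all starts therefore cost $O(MN^{-\kappa})=O(N^{-2a})$ per trial in the long run. By Lemma 1(i), applied under the conditioning above, the remaining tosses cost $O(\sum w_v\varepsilon_vs_v)$ per trial. Now use (4.3). ∎

## 5. THE TABLE FOR T-CONCAVE DENSITIES

We show that $\mathcal F_c$ has decompositions of order 2. The design points come from adaptive bisection in the manner of Birman and Solomjak (3), and are encoded along the bisection tree as in Cohen et al. (5). The size of the table agrees with the bracketing entropy bound of Doss and Wellner (8). In addition to brackets we need control of the slope of the error.

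As $\mathcal F_c\subset\mathcal F_{-1/2}$ for $c\ge0$, we may assume $-1<c<0$. Then $\psi=f^c$ is convex with values in $[1,\infty]$, and

$$g=\sqrt f=\psi^{-\gamma},\qquad\gamma=-\frac1{2c}>\frac12 .$$

We treat $x\ge0$, where $g$ is non-increasing. The other half-line is handled in the same way.

If $\psi(x)<\infty$, convexity gives $\psi\le2$ on $[0,x/\psi(x)]$. Since $\int f\le2$, it follows that

$$x\le C\psi(x),\qquad f(x)\le Cx^{-2\gamma}. \tag{5.1}$$

Fix $1\le X\le N^C$ so that the integral of the last bound over $[X,\infty)$ is at most $N^{-4}$.

For a closed dyadic subinterval $I$ of $[0,X]$ define $V(I)$ as follows. If $\max_Ig\le2^\gamma\min_Ig$, it is $|I|$ times the difference between the supremum and the infimum of the difference quotients of $g$ in $I$. Otherwise $V(I)=\infty$. Put

$$\omega(I)=\min\big(V(I),\max_Ig\big),\qquad\tau=N^{-5/2},\qquad\delta(I)=\tau|I|^{-1/2}.$$

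On $I$ the function $g$ differs from its chord by at most $\omega(I)$. Starting with $[0,X]$, we bisect $I$ whenever $\omega(I)>\delta(I)$. The intervals that remain are the *cells*. As $\omega\le1$, the inequality $\omega(I)>\delta(I)$ forces $|I|>\tau^2$, so only $O(\log N)$ lengths occur.

LEMMA 3: For $z\ge1$ the number of dyadic intervals with $\omega(I)>z\,\delta(I)$ is $O(z^{-2/5}N+\log^3N)$.

Proof: Put $x_0=0$ and $x_k=\sup\{x\ge0:\psi(x)<2^k\}$ for $k\ge1$. By (5.1), $x_k\le C2^k$. Choose $k_0=O(\log N)$ with $2^{-\gamma k_0}\le\tau X^{-1/2}$. Intervals strictly to the right of $x_{k_0}$ have $\max_Ig\le\delta(I)$ and do not count.

For $k<k_0$ with $x_k<x_{k+1}$, cover $[x_k,x_{k+1})$ by the *pieces*

$$[x_{k+1}-2\lambda,\ x_{k+1}-\lambda],\qquad\lambda=2^{-j}(x_{k+1}-x_k)\le C2^{k-j},\quad j=1,2,\dots$$

For fixed $k$, their endpoints and $x_{k+1}$ meet $O(\log N)$ dyadic intervals of any given length above $\tau^2$. Hence all but $O(\log^3N)$ of the intervals to be counted lie in the interior of a piece.

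There we have $2^k\le\psi<2^{k+1}$ and, by convexity, $0\le\psi'\le2^k/\lambda$ for the right derivative. So $g'=-\gamma\psi^{-\gamma-1}\psi'$ is a product of two monotone functions, and its total variation is at most $C2^{-\gamma k}/\lambda$. The values $V(I)$ of the intervals of length $l$ inside the piece thus add up to at most $Cl2^{-\gamma k}/\lambda$. The number of these intervals with $\omega(I)>z\delta(I)$ is at most

$$\min\Big(\frac\lambda l,\ \Big(\frac l\lambda\Big)^{3/2}A\Big),\qquad A=\frac{C\lambda^{1/2}2^{-\gamma k}}{z\tau}.$$

The sum over the dyadic lengths $l$ is $O(A^{2/5})=O\big(z^{-2/5}N\,2^{-j/5-(2\gamma-1)k/5}\big)$. Summing over $j$ and $k$ completes the proof. ∎

LEMMA 4: For $-1<c\le1$ the class $\mathcal F_c$ has decompositions of order 2.

Proof: *The table.* By Lemma 3 the bisection tree has $O(N)$ nodes, so its shape takes $O(N)$ bits. For every node $I$ we record the values of $g$ at its two endpoints, rounded down to multiples of $\delta(I)$. Let $\ell_I$ be the linear function with these values. Then $|g-\ell_I|\le\omega(I)+\delta(I)$ on $I$.

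The root takes $O(\log N)$ bits. The children of $I$ use the spacing $\sqrt2\,\delta(I)$. Given $\ell_I$, their values can therefore be described by $O(1+\log(\omega(I)/\delta(I)))$ bits in a self-delimiting code. Since $\omega(I)/\delta(I)\le N^C$, Lemma 3 bounds the total by

$$\sum_{0\le i\le C\log N}O(2^{-2i/5}N+\log^3N)=O(N).$$

*Small cells and the tail.* Let $I$ be a cell, and write $\delta=\delta(I)$, $\ell=\ell_I$ and $m=\max_I\ell$. From now on we use half-open intervals. Let $C_2$ be a large constant. If $m\le C_2\delta$, we put $r=f$ and $h_*=(C_2+1)^2\delta^2$ on $I$. This contributes $O(\tau^2)$ to $w_*$. On $[X,\infty)$ we put $r=f$ and take the bound (5.1) as $h_*$. All other $h_v$ vanish on these sets.

*The other cells.* Let $m>C_2\delta$. Then $V(I)=\omega(I)\le\delta$. So $g\ge2^{-\gamma}m$ on $I$, and $\ell\ge2^{-\gamma-1}m$ if $C_2\ge2^{\gamma+1}$. The function $g-\ell$ is bounded by $2\delta$ and its difference quotients by $2\delta/|I|$. The function $g+\ell$ is $O(m)$ and its difference quotients are $O(m/|I|)$. Hence $R=f-\ell^2=(g-\ell)(g+\ell)$ satisfies

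$$|R(x)|\le Cm\delta,\qquad|R(x)-R(x')|\le Cm\delta\,|x-x'|/|I|\qquad(x,x'\in I), \tag{5.2}$$

with $C$ independent of $C_2$.

Let $j_*=\lceil\log_2(1/\tau)\rceil$. We use one coin for each dyadic $J\subset I$ of length $2^{-j}|I|$, $0\le j\le j_*$. Let $x_J$ be the left endpoint of $J$. Put $\Delta_I=R(x_I)$, and $\Delta_J=R(x_J)-R(x_{J'})$ if $J$ has the parent $J'\subset I$. Two evaluations give $\Delta_J$, and $|\Delta_J|\le Cm\delta2^{-j}$. Define

$$\beta_j=2^{-2\gamma-5}m^22^{-j/2},\qquad h_J=2\beta_j\mathbf 1_J,\qquad p_J=\frac12+\frac{\Delta_J}{2\beta_j}.$$

Put $\zeta=Cm\delta2^{-j_*}$, with $C$ from (5.2). Let $J(x)$ be the interval of depth $j_*$ that contains $x$. On $I$ define

$$h_0=\ell^2-\sum_{j=0}^{j_*}\beta_j-\zeta,\qquad r(x)=\zeta+R(x)-R(x_{J(x)}),\qquad h_*=2\zeta .$$

The $\Delta_J$ with $J\ni x$ add up to $R(x_{J(x)})$. So the identity in (4.1) holds, and $0\le r\le h_*$ by (5.2). We have $\sum\beta_j\le\ell^2/2$, and $\zeta\le\ell^2/4$ for large $C_2$. Hence $h_0\ge\ell^2/4$. We can take $\varepsilon_J=C(\delta/m)2^{-j/2}$, which is at most 1 for large $C_2$. As $\delta^2|I|=\tau^2$, we obtain

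$$w_J\varepsilon_J^2=O(\tau^22^{-5j/2}).$$

There are $2^j$ intervals of depth $j$. So the cell contributes $O(\tau\sum_j2^{-j/4})=O(\tau)$ to the first sum in (4.2), and $O(\tau^2)$ to the second. Moreover $m^2|I|\le C\int f\le C$, so it contributes $2\zeta|I|=O(\tau2^{-j_*})=O(\tau^2)$ to $w_*$.

Adding over the $O(N)$ cells gives $O(N\tau)=O(N^{-3/2})$ and $O(N\tau^2)=O(N^{-4})$, as required. Finally, $M=O(N/\tau)$. ∎

## 6. LOWER BOUNDS AND THE MAIN THEOREM

We say that $\mathcal F$ *contains bumps of order $a$* if for every $K$ it contains functions

$$f_\sigma=f_0+\sum_{v=1}^K\sigma_v\varphi_v,\qquad\sigma\in\{-1,1\}^K,$$

where the $\varphi_v$ have disjoint compact supports, integral zero, and a common value of $\int|\varphi_v|$ which is at least $K^{-a-1}/C$.

The class $\mathcal F_c$ contains bumps of order 2. Take $f_0(x)=\max(1-x^2,0)$ and $\varphi_v(x)=K^{-2}\varphi(2Kx-v+1)$. Here $\varphi\ne0$ is a fixed smooth function with compact support in $(0,1)$, integral zero, and $|\varphi''|\le1/2$. Each $f_\sigma$ is concave on $[-1,1]$, has its maximum 1 at 0, and has integral $4/3$.

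We use two standard facts, see Chapter 2 of Tsybakov (15).

- *Varshamov–Gilbert bound.* For $K\ge8$ there is a set $\Sigma\subset\{-1,1\}^K$ of at least $2^{K/8}$ vectors, any two of which differ in at least $K/8$ places.
- *Fano's inequality.* If $\sigma$ is uniform on $\Sigma$ and can be recovered from some data with probability at least $1/2$, then the data have an entropy of at least $\frac12\log_2|\Sigma|-1$ bits.

The averaging step in part (ii) below is a version of Maurey's empirical method, see Pisier (14).

LEMMA 5: Let $\mathcal F$ contain bumps of order $a$, let $1\le\int f\le2$ on $\mathcal F$, and let $S\ge1$.

(i) If $0\le W\le\log_2S$, then $N^*(S,W)\ge S^{-a}/C$.

(ii) If $1\le W\le S$, then
$$N^*(S,W)\ge\frac{\min(S^{-a},\,S^{1-2a}/W)}{C\log(2S/W)} .$$

Proof: Take $K=200S$. Let $P_\sigma$ be the distribution with density proportional to $f_\sigma$, and let $\|\cdot\|$ be the total variation norm, which for densities is the $L^1$ norm. The distance $\|P_\sigma-P_{\sigma'}\|$ is proportional to the Hamming distance. So there is a $\Delta$ with $S^{-a}/C\le\Delta\le2$ and

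$$\Delta/8\le\|P_\sigma-P_{\sigma'}\|\le\Delta\qquad(\sigma\ne\sigma'\in\Sigma). \tag{6.1}$$

In both parts we assume that a generator has $N_f<\delta$ for all $f_\sigma$, $\sigma\in\Sigma$, and derive a contradiction.

(i) Let $\delta=\Delta/32$. For a table $t$ and a register content $m$, let $\nu_{t,m}$ be the sub-probability law of the output on the event that the call makes no evaluation. It does not depend on $f$. For every $\sigma\in\Sigma$ some call evaluates $f_\sigma$ with probability less than $\delta$. So $P_\sigma$ is within $\delta$ of a convex combination of the $\nu_{t,m}$ with $t=t(f_\sigma)$.

At least $2^{K/8-S}=2^{24S}$ elements of $\Sigma$ share one table. Their convex combinations lie in a normed space of dimension at most $2^W\le S$. By (6.1) their mutual distances lie between $\Delta/16$ and $17\Delta/16$. Comparing volumes of balls shows that there are at most $35^S$ such points. This is a contradiction.

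(ii) Put $\Lambda=\log_2(2K/W)$, which exceeds 8. With a small absolute constant $c_0>0$ let

$$\delta=\frac{c_0}\Lambda\min\Big(\Delta,\frac{S\Delta^2}W\Big),\qquad q=\frac W\Lambda,\qquad n=\lfloor q/\delta\rfloor .$$

Then $\delta\le q$, so $n\ge q/(2\delta)$. For each $\sigma\in\Sigma$ choose a block of $n$ consecutive calls in which the expected number of evaluations is at most $q$. Let $X_1,\dots,X_n$ be its outputs.

The *record* $Y=(m,y)$ of the block consists of the register content $m$ at its beginning and a vector $y\in\{-1,0,1\}^K$. We set $y_v=\sigma_v$ if the block evaluates $f_\sigma$ in the support of $\varphi_v$, and $y_v=0$ otherwise. On average $y$ has at most $q$ non-zero entries. By subadditivity and concavity of the entropy,

$$H(Y)\le W+q\log_2\frac{2eK}q=W+q(\Lambda+\log_2e+\log_2\Lambda)\le3W\ \text{ bits}. \tag{6.2}$$

This holds for fixed $\sigma$, and also if $\sigma$ is random.

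The conditional law of $X_1,\dots,X_n$ given $Y$ is determined by $Y$ and the table. To see this, fix the table, $m$, $y$ and the random numbers of the block. Let $\sigma$ and $\sigma'$ both agree with the non-zero entries of $y$. If the run with $f_\sigma$ has the record $y$, then the run with $f_{\sigma'}$ receives the same answers, and so has the same record and the same outputs. The claim follows because the random numbers of the block are independent of $m$.

Let $\mu_Y$ be the average over $i$ of the conditional laws of $X_i$ given $Y$. It can thus be computed from $Y$ and the table.

Now fix $\sigma$. Then $\mathrm E\mu_Y=P_\sigma$. As $Y$ is discrete, $\mu_Y$ has a density $1+u_Y$ with respect to $P_\sigma$, and $\mathrm Eu_Y=0$ almost everywhere. Convexity of the relative entropy, independence of the $X_i$, and (6.2) give

$$\mathrm E\,\mathrm{KL}(\mu_Y\|P_\sigma)\le\frac1n\sum_{i=1}^nI(X_i;Y)\le\frac{I(X_1,\dots,X_n;Y)}n\le\frac{3W}n\le6\delta\Lambda ,$$

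where $I$ denotes mutual information. For $u\ge-1$ we have $(1+u)\ln(1+u)-u\ge\frac13\min(u^2,|u|)$. Write $u_Y=u'+u''$ with $u'=u_Y\mathbf 1_{\{u_Y\le1\}}$. Then

$$\mathrm E\int(u'^2+u'')\,dP_\sigma\le18\delta\Lambda .$$

Take $k=\lceil S/W\rceil$ independent copies $Y_1,\dots,Y_k$ of $Y$, and let $\bar\mu$ be the mean of the $\mu_{Y_j}$. We have $u_Y=(u'-\mathrm Eu')+(u''-\mathrm Eu'')$. Bound the mean of the first terms by its variance and that of the second terms by the triangle inequality. If $c_0$ is small enough, this yields

$$\mathrm E\|\bar\mu-P_\sigma\|\le\sqrt{18\delta\Lambda/k}+36\delta\Lambda\le(\sqrt{18c_0}+36c_0)\Delta\le\Delta/32 .$$

By Markov's inequality and (6.1), with probability at least $1/2$ the distribution $P_\sigma$ is the only member of the family at distance less than $\Delta/16$ from $\bar\mu$. So $\sigma$ can be recovered with this probability from the table and $Y_1,\dots,Y_k$.

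Let $\sigma$ be uniform on $\Sigma$. By (6.2) these data have an entropy of at most $S+3kW\le7S$ bits. Fano's inequality requires at least $K/16-1=12.5S-1$ bits. This is a contradiction. ∎

The proof is unchanged if an evaluation also returns the derivatives of $f$. We can now state our main result.

THEOREM 1: Let $-1<c\le1$. There is a constant $C$, depending only on $c$, such that the following holds for the class $\mathcal F_c$ and all $S\ge C$.

(a) For $0\le W\le\log_2S$,
$$\frac1{C\,S^2}\le N^*(S,W)\le\frac C{S^2}.$$

(b) For $C\log^2S\le W\le S$,
$$\frac1{C\,S^3W\log(2S/W)}\le N^*(S,W)\le\frac{C\log S}{S^3W}.$$

(c) If a total of $S$ bits may be divided freely between table and register, the smallest attainable value of $\sup_fN_f$ lies between $S^{-4}/C$ and $CS^{-4}\log S$.

Proof: The lower bounds in (a) and (b) are Lemma 5 with $a=2$. For the upper bounds apply Lemmas 4 and 2 with $N=\lfloor c_1S\rfloor$ and $L=c_1W/\log S$, where $c_1>0$ is so small that table and register fit. The condition $\log N\le L\le N$ holds in (b) if $C$ is large. In (c) the lower bound follows from (b) with $W=S$. The upper bound follows from (b) by giving half of the memory to each part. ∎

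## 7. SMOOTH DENSITIES AND PIECEWISE CONSTANT HATS

Lemmas 2 and 5 do not use concavity or the dimension. For integers $d\ge1$ and $k>d/2$, let $\mathcal G_{k,d}$ be the class of $k$ times continuously differentiable functions on $[0,1]^d$ with $1\le f\le2$ whose partial derivatives of order $k$ are bounded by 1 in absolute value.

THEOREM 2: Put $a=k/d>1/2$ and $\Phi=\min(S^{-a},S^{1-2a}/W)$. There is a constant $C$, depending only on $k$ and $d$, such that for the class $\mathcal G_{k,d}$ and all $S\ge C$

$$S^{-a}/C\le N^*(S,W)\le CS^{-a}\qquad\text{if }0\le W\le\log_2S,$$

$$\frac{\Phi}{C\log(2S/W)}\le N^*(S,W)\le C\,\Phi\log S\qquad\text{if }C\log^2S\le W\le S .$$

Proof: The class contains bumps of order $a$. Take $f_0=3/2$ and $n=\lceil K^{1/d}\rceil$. Into $K$ of the $n^d$ grid cubes put rescaled copies of a fixed small smooth bump with integral zero, multiplied by $n^{-k}$. As in Theorem 1, it remains to construct decompositions of order $a$.

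For a dyadic cube $J$ of side $2^{-j}$, let $Q_J$ be the polynomial of degree less than $k$ in each variable that interpolates $f$ on a fixed product grid of $k^d$ points, scaled to $J$. By Taylor's theorem, $|f-Q_J|\le C2^{-jk}$ on $J$.

Expand $Q_J-Q_{J'}$, where $J'$ is the parent of $J$, in the tensor Bernstein basis of $J$. For the unit cube expand $Q_J$ itself. The basis functions $b_v$ of $J$ are non-negative and add up to $\mathbf 1_J$. Their coefficients $\Delta_v$ are $O(2^{-jk})$ and are computable from $O(1)$ evaluations.

Choose $j_0$ with $2^{j_0d}\le N<2^{(j_0+1)d}$, and use the depths $j\le2j_0$. For $j\le j_0$ the table holds approximations $\tilde\Delta_v$ with error at most $e_j=N^{-a}2^{j-j_0}$. This takes $\sum_{j\le j_0}O(2^{jd}(1+j_0-j))=O(N)$ bits. For $j>j_0$ put $\tilde\Delta_v=0$, with error at most $e_j=CN^{-a}2^{-k(j-j_0)}$.

With $\beta_j=2^{-|j-j_0|/2}/20$ define, for $v$ of depth $j$,

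$$h_v=2\beta_jb_v,\qquad p_v=\frac12+\frac{\Delta_v-\tilde\Delta_v}{2\beta_j},\qquad\varepsilon_v=\frac{2e_j}{\beta_j}.$$

Let $Q$ be the piecewise interpolant of depth $2j_0$, and let $\zeta=CN^{-2a}$ be a bound for $|f-Q|$. Put

$$h_0=\sum_v\tilde\Delta_vb_v-\sum_j\beta_j-\zeta,\qquad r=\zeta+f-Q,\qquad h_*=2\zeta .$$

Then (4.1) holds and $M=O(N^2)$. Since $f\ge1$, $\sum\beta_j<1/2$ and $\sum e_j=O(N^{-a})$, we have $h_0>0$ for large $N$. Also $\varepsilon_v=O(N^{-a})$, so $\varepsilon_v\le1$ for large $N$. Finally, as $k-d/2\ge1/2$,

$$\sum_v\sqrt{w_v}\,\varepsilon_v\le C\sum_j2^{jd/2}e_j2^{|j-j_0|/4}=O(N^{1/2-a}),\qquad\sum_vw_v\varepsilon_v^2\le C\sum_j\frac{e_j^2}{\beta_j}=O(N^{-2a}).$$

This is (4.2). ∎

For $k=d=1$, the rate $S^{-1}$ without a register is that of piecewise constant hats and squeezes, see (2) and (6). With $W=S$ it becomes $S^{-2}$, up to a factor $\log S$.

## 8. COMPUTING TIME

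The packed table of Section 5 has to be decoded in every call. For a fast algorithm one stores it unpacked, as $O(N)$ numbers, just as in TDR.

A trial then selects a cell by the alias method, and one of the three kinds of components within it. For a coin, the depth $j$ has a truncated geometric distribution, and $J$ is uniform among the intervals of that depth. The function $h_0$ is quadratic on a cell and lies between constant multiples of $m^2$, so it can be sampled by rejection from a constant. The busy coins are kept in a hash table, and a toss takes $O(1)$ operations on average. The pass through all $M$ coins is needed only at the periodic starts and when $\bar L$ coins are busy, that is, in a fraction $O(N^{-\kappa})$ of the trials.

So the long-run expected number of operations per variate is bounded, uniformly in $N$ and $f\in\mathcal F_c$. With $O(N)$ design points and $O(L)$ counters of $O(\log N)$ bits each, Lemma 2 gives

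$$N_f=O\Big(\frac1{N^3L}\Big),\qquad\log N\le L\le N .$$

For $L=N$ this is $O(N^{-4})$. These statements are asymptotic. We have not optimized the constants, and we make no claim about the table size at which the method overtakes TDR.

## 9. CONCLUSIONS

For $T_c$-concave densities, TDR with optimal design points has the best possible exponent among generators that only read their memory. A generator that may also write can square the number of evaluations per variate, up to a logarithmic factor, and still return exact and independent variates. No generator can do more than square it. The same holds for the smooth classes of Section 7. The logarithmic gaps in Theorems 1 and 2, and the transition for registers between $\log_2S$ and $C\log^2S$ bits, remain open.
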